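# Positive matrices under linear restrictions: the maximum entropy theorem without convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A_1,\dots,A_n$ be linearly independent selfadjoint matrices and $\beta_1,\dots,\beta_n$ real numbers. Ambrozie proved that the equations $\operatorname{tr}(A_jX)=\beta_j$ have a positive definite solution exactly when an associated function $V$ on $\mathbb R^n$ has a critical point, and that this point yields the unique solution of maximum entropy. We prove this theorem from two facts only: the derivative of $\operatorname{tr}e^A$ and a growth estimate. The estimate is used twice, on the span of the $A_j$ for existence and on all selfadjoint matrices for maximality and uniqueness. No convexity, Lagrange multiplier or derivative of the entropy is needed. When the span of the $A_j$ contains a positive definite matrix, we also recover Ambrozie's results on semidefinite solutions, with one assertion corrected.

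*Key words:* positive definite completions, maximum entropy, Klein's inequality

*AMS subject classifications:* Primary 15A15; Secondary 15A83, 90C22

## Introduction

The problem treated here is to solve

$$\operatorname{tr}(A_jX)=\beta_j\qquad(j=1,\dots,n)\tag{1}$$

for an $l\times l$ matrix $X$ that is positive definite ($X>0$) or semidefinite ($X\ge0$). The matrices may be real or complex. As in [1], the $A_j$ are selfadjoint and linearly independent over $\mathbb R$, and the $\beta_j$ are real. The main theorem of [1], Theorem 2 below, reduces the search for $X>0$ to an unconstrained minimization. It also identifies the resulting solution as the one of largest entropy. For matrices of trace one, this principle goes back to Jaynes [5] and Wichmann [8].

The proof in [1] starts from an entropy maximizer. A spectral perturbation argument shows that the maximizer is invertible, after which the entropy is differentiated and Lagrange multipliers are applied.

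The closest later proofs, which are shorter, start instead from the function to be minimized. Chhatoi and Lasserre [3] do this for compact sets of solutions, and Henrion [4] for real matrices of trace one. Caputo, Gerolin, Monina, Pelikh and Portinale [2] treat general entropies when one of the $A_j$ is positive definite. These arguments have three ingredients:

- a formula for the gradient;
- a proof that the function grows at infinity;
- Klein's inequality [6, 7], or an equivalent convexity statement, together with its equality case.

In [3, 4] the third ingredient comes from the concavity of the matrix entropy and the formula for its gradient. In [2, Proposition 3.1] it comes from diagonalizing two noncommuting matrices and examining the overlaps of their eigenvectors.

The simplification offered here is that the third ingredient needs no argument of its own, because the first two already contain it. The growth estimate does not involve the restrictions, so it gives a minimum over *all* selfadjoint matrices. On that space the only critical point is explicit, and the value there is the entropy. The equality case, including singular $X$, is again the vanishing of a gradient at a minimum.

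Minimizing the dual function is the method of the papers just cited, and evaluating a Legendre transform at a stationary point is classical. What I claim is only this arrangement, which I have not seen elsewhere.

The complete proof of Theorem 2 consists of formula (2), Lemma 4 and the short argument following it. It assumes only the spectral theorem and elementary calculus. We then prove the two companion results of [1], Proposition 1 and Theorem 3. One assertion of [1, Theorem 3] is false as printed (Example 6), and we prove a corrected form.

## Main results

The numbering of the first three statements agrees with [1]. For $x\in\mathbb R^n$ put

$$A_x=\sum_{j=1}^n x_jA_j,\qquad \beta\cdot x=\sum_{j=1}^n\beta_jx_j,\qquad V(x)=\operatorname{tr}e^{A_x}-e\,\beta\cdot x .$$

The *entropy* of a matrix $X\ge0$ with eigenvalues $\lambda_1,\dots,\lambda_l$ is

$$H(X)=-\operatorname{tr}(X\ln X)=-\sum_{i=1}^l\lambda_i\ln\lambda_i\qquad(0\ln0=0).$$

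**1 Proposition** *One has $\partial_jV(x)=\operatorname{tr}(A_je^{A_x})-e\beta_j$. The Hessian of $V$ is positive definite everywhere, so $V$ is strictly convex.*

**2 Theorem** *The following are equivalent:*

(a) *system (1) has a solution $X>0$;*

(b) *$V(x)\to+\infty$ as $\|x\|\to\infty$;*

(c) *$V$ has a critical point.*

*When they hold, the critical point $x^0$ is unique and is the global minimum point of $V$. The matrix*

$$X_0=e^{A_{x^0}-I}$$

*solves (1), and $H(X)<H(X_0)$ for every other solution $X\ge0$.*

For the semidefinite case, let

$$C_0=\{x\ne0: A_x\le0,\ \beta\cdot x=0\},\qquad C_+=\{x: A_x\le0,\ \beta\cdot x>0\}.$$

**3 Theorem** *Assume that the span of the $A_j$ contains a positive definite matrix. The sets $C_0$ and $C_+$ are convex cones, possibly empty. For $x\neq0$, the limit of $V(tx)$ as $t\to+\infty$ is $\dim\ker A_x$ if $x\in C_0$, is $-\infty$ if $x\in C_+$, and is $+\infty$ otherwise. Moreover:*

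(a) *System (1) has solutions $X\ge0$, all of them singular, if and only if $\inf V>-\infty$ and $C_0\ne\emptyset$. Then $V$ has no critical point, and $\dim\ker A_x$ is constant on the relative interior of $C_0$. For every $k\ge1$ there is then an $X_k>0$ with $\operatorname{tr}(A_jX_k)=\beta_j+\frac1k\operatorname{tr}A_j$ for all $j$. Every such sequence is bounded, and its accumulation points solve (1).*

(b) *System (1) has no solution $X\ge0$ if and only if $\inf V=-\infty$. Then $C_+\neq\emptyset$ and $V$ has no critical point.*

We turn to the proofs, beginning with Theorem 2. Let $\mathcal S$ be the real space of selfadjoint $l\times l$ matrices, with inner product $\operatorname{tr}(AB)$. By cyclicity of the trace, the derivative of $\operatorname{tr}(A+tB)^k$ at $t=0$ is $k\operatorname{tr}(BA^{k-1})$. Differentiating the exponential series term by term therefore gives

$$\frac{d}{dt}\Big|_{t=0}\operatorname{tr}e^{A+tB}=\operatorname{tr}(Be^A).\tag{2}$$

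For $X\ge0$ define a smooth function on $\mathcal S$ by

$$F_X(A)=\operatorname{tr}e^{A-I}-\operatorname{tr}(AX).$$

By (2), its gradient at $A$ is $e^{A-I}-X$.

**4 Lemma** (i) *If $X>0$, then $F_X(A)\to+\infty$ as $\|A\|\to\infty$.*

(ii) *If $X\ge0$ and $A\in\mathcal S$, then $F_X(A)\ge H(X)$, with equality if and only if $X=e^{A-I}$.*

*Proof* (i) Choose $c,d>0$ with $cI\le X\le dI$. In an orthonormal basis where $A=\operatorname{diag}(a_1,\dots,a_l)$, the diagonal entries $X_{ii}$ lie in $[c,d]$. Hence

$$F_X(A)=\sum_i\big(e^{a_i-1}-X_{ii}a_i\big)\ge\sum_i g(a_i),\qquad g(a)=e^{a-1}-\max(ca,da).$$

The continuous function $g$ tends to $+\infty$ as $a\to\pm\infty$, so it is also bounded below. Since $\|A\|=\max_i|a_i|$, the claim follows.

(ii) If $X=e^{A-I}$, then $A=I+\ln X$, and substitution gives $F_X(A)=H(X)$.

For $X>0$, the function $F_X$ attains its minimum on $\mathcal S$ by (i). At a minimum point $A$ the gradient vanishes, that is, $X=e^{A-I}$. So the minimum value is $H(X)$.

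For any $X\ge0$ we thus have $F_{X+\varepsilon I}(A)\ge H(X+\varepsilon I)$ for all $A$ and all $\varepsilon>0$. Letting $\varepsilon\to0$ gives $F_X\ge H(X)$ on $\mathcal S$.

If equality holds at $A$, then $A$ minimizes $F_X$. The gradient vanishes there, so $X=e^{A-I}$. ∎

**Proof of Theorem 2** By (2),

$$\partial_jV(x)=e\big(\operatorname{tr}(A_je^{A_x-I})-\beta_j\big).$$

Thus $x$ is a critical point exactly when the positive definite matrix $e^{A_x-I}$ solves (1). This gives (c)⇒(a).

For any solution $X\ge0$ we have $\beta\cdot x=\operatorname{tr}(A_xX)$, so $V(x)=eF_X(A_x)$. Since the linear map $x\mapsto A_x$ is injective, Lemma 4(i) gives (a)⇒(b). Under (b), $V$ attains a minimum, so (b)⇒(c).

By Lemma 4(ii), every solution $X\ge0$ and every $x\in\mathbb R^n$ satisfy

$$eH(X)\le V(x),\quad\text{with equality if and only if }X=e^{A_x-I}.\tag{3}$$

Let $x^0$ be any critical point and $X_0=e^{A_{x^0}-I}$ the corresponding solution, so that $eH(X_0)=V(x^0)$. Taking $x=x^0$ in (3) gives $H(X)<H(X_0)$ for every solution $X\ge0$ other than $X_0$. Taking $X=X_0$ gives $V(x)>V(x^0)$ unless $A_x=I+\ln X_0=A_{x^0}$, that is, unless $x=x^0$. Every critical point is therefore a strict global minimum point, and so there is only one. ∎

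**Proof of Proposition 1** The gradient was found above. For the Hessian we use the standard Duhamel computation, as in [4, Lemma 1]. Fix $x$ and $y\ne0$, and put $A=A_x$, $B=A_y\ne0$. Integrating the $s$-derivative of $e^{s(A+tB)}e^{(1-s)A}$ gives

$$e^{A+tB}-e^A=t\int_0^1e^{s(A+tB)}Be^{(1-s)A}\,ds .$$

Together with (2), this yields

$$\frac{d^2}{dt^2}\Big|_{t=0}V(x+ty)=\int_0^1\operatorname{tr}\big(Be^{sA}Be^{(1-s)A}\big)\,ds=\int_0^1\operatorname{tr}(T_s^*T_s)\,ds>0,$$

where $T_s=e^{sA/2}Be^{(1-s)A/2}\ne0$. ∎

The next lemma is needed only for Theorem 3.

**5 Lemma** *For any $\beta\in\mathbb R^n$, if (1) has no solution $X>0$, then some $x\ne0$ satisfies $A_x\le0$ and $\beta\cdot x\ge0$.*

*Proof* By Theorem 2 there are a constant $K$ and points $x^k$ with $\|x^k\|\to\infty$ and $V(x^k)\le K$. Passing to a subsequence, assume that $x^k/\|x^k\|\to x$. The largest eigenvalue $m_k$ of $A_{x^k}$ satisfies

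$$0<e^{m_k}\le K+e\,\beta\cdot x^k .$$

Hence $\beta\cdot x^k>-K/e$ and $m_k\le\ln(K+e\|\beta\|\|x^k\|)$. Divide both inequalities by $\|x^k\|$ and let $k\to\infty$. ∎

**Proof of Theorem 3** The radial limits and the perturbed systems used here are those of [1].

If $x\ne0$ and $A_x\le0$, then $\operatorname{tr}A_x<0$. So a sum of two such vectors is nonzero, and it follows that $C_0$ and $C_+$ are convex cones. If $\sigma_1,\dots,\sigma_l$ are the eigenvalues of $A_x$, then

$$V(tx)=\sum_ie^{t\sigma_i}-te\,\beta\cdot x .$$

As $t\to+\infty$, the sum grows exponentially if some $\sigma_i>0$, and tends to $\dim\ker A_x$ otherwise. This gives the stated limits.

Put $\beta^k_j=\beta_j+\frac1k\operatorname{tr}A_j$, and choose $p\in\mathbb R^n$ with $A_p\ge I$. Any solutions $X_k\ge0$ of the systems with right sides $\beta^k$ satisfy

$$\operatorname{tr}X_k\le\operatorname{tr}(A_pX_k)=\beta\cdot p+\tfrac1k\operatorname{tr}A_p .$$

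They are therefore bounded, and their accumulation points are solutions $X\ge0$ of (1).

If $C_+=\emptyset$, then every $x\ne0$ with $A_x\le0$ has $\beta^k\cdot x=\beta\cdot x+\frac1k\operatorname{tr}A_x<0$. Lemma 5, applied to $\beta^k$, then provides solutions $X_k>0$. This proves the first implication in

$$C_+=\emptyset\ \Rightarrow\ \text{(1) has a solution }X\ge0\ \Rightarrow\ \inf V>-\infty\ \Rightarrow\ C_+=\emptyset .$$

The second is (3), and the third follows from the radial limits. The three conditions are thus equivalent. Together with Theorem 2, this proves (b).

Suppose now that the three conditions hold. If no solution is positive definite, Lemma 5 gives $C_0\ne\emptyset$. Conversely, if $C_0\ne\emptyset$, then $V$ does not tend to $+\infty$ at infinity. By Theorem 2 there is then neither a positive definite solution nor a critical point. The assertions about the $X_k$ were proved above.

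Finally, let $x$ be in the relative interior of $C_0$ and let $y\in C_0$. For small $\varepsilon>0$ we have $x-\varepsilon y\in C_0$, so $A_x\le\varepsilon A_y\le0$. Hence $\ker A_x\subset\ker A_y$. If $y$ is also in the relative interior, the reverse inclusion holds by symmetry. This completes (a). ∎

**6 Example** In [1, Theorem 3(a)] the limit $\dim\ker A_x$ is asserted to be constant on all of $C_0$. This can fail on the relative boundary. Take $l=n=3$, let $A_1,A_2,A_3$ be the diagonal matrix units, and let $\beta=(1,0,0)$. The span contains $I$, and the only solution $X\ge0$ is $\operatorname{diag}(1,0,0)$, so case (a) applies. Here

$$V(x)=e^{x_1}+e^{x_2}+e^{x_3}-ex_1 .$$

Both $(0,-1,0)$ and $(0,-1,-1)$ belong to $C_0$, but the corresponding limits of $V(tx)$ are $2$ and $1$. Proposition 1 and Theorem 2 are unaffected.
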